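# Non-Blocking Federated Learning With Local SGD Clients: A Tight $n^{2/3}$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-blocking federated learning, the server polls $s$ of $n$ clients at random in each round, and each polled client at once returns the local SGD progress made since its previous poll. Existing guarantees for this design depend heavily on $n$. We determine how much of this dependence a better server can remove. With exact gradients and heterogeneous smooth non-convex losses, the optimal number of rounds for reaching gradient norm $\epsilon$, for small $\epsilon$, is $\Theta\big(L\Delta\epsilon^{-2}(1+n^{2/3}/s)\big)$, whatever the number of local steps. We also find the optimum, up to absolute constants, at every level of gradient noise. The lower bound allows arbitrary randomized servers and uncompressed messages. With one local step, it covers all first-order methods. The exponent $2/3$ arises because progress requires polling the same client three times.

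## 1 INTRODUCTION

A federated server that waits for the clients it has contacted runs at the pace of the slowest one. The QuAFL algorithm of Zakerinia et al. (2024) never waits. A polled client hands over whatever progress it has made from an older model, receives a new model, and resumes local SGD in the background.

The cost appears in the dependence on the number of clients $n$. With the other problem parameters fixed, QuAFL guarantees squared gradient norm $O(1/\sqrt{sT}+n^3/T)$ after $T=\Omega(n^3)$ rounds. Its authors leave the relation between $T$ and $n$ for future work. We ask how good this relation can be if the polling and the local SGD routine are kept, and everything else may be redesigned.

**Contribution.** Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, $K$ the number of local steps, and $\epsilon$ the target gradient norm. Define

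$$Q=\frac{L\Delta}{\epsilon^2},\qquad b=1+\frac{\sigma^2}{K\epsilon^2},\qquad M=n^{2/3}b^{1/6}+\sqrt{nb}+b .$$

We prove that, once $Q\gtrsim n^{1/3}\log n$, the optimal number of rounds is

$$\Theta\big(Q\,(1+M/s)\big).$$

The main result is the lower bound. A new server algorithm matches it, with no logarithmic gap.

**Overview.** Suppose that gradients are exact. On heterogeneous data, one client's gradient says little about the global gradient. The useful quantity is the difference between two nearby gradients of the same client. Obtaining it takes three polls: two to assign the points, and one to collect the second answer. Among $m$ random polls, about $m^3/n^2$ clients appear three times. This suggests a cost of $n^{2/3}$ polls per descent step.

To prove it, we must exclude servers that combine many old replies with many weakly informative new ones. We build a chain of hidden directions, each of which is revealed only together with a client-specific *mask*. The masks cancel in the global objective. They keep changing along the chain, so old replies cannot remove them. The next direction stays invisible until the server has separated the current one from the masks.

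**Related Work.** FAVANO (Leconte et al., 2023) improves the dependence on $n$ in the same polling model, but its bound retains a term of order $nQ$. The strongest earlier lower bounds that we know to apply here are general oracle bounds. Arjevani et al. (2023) give the usual noise term. Peng et al. (2026) prove that individually smooth finite sums need $\Omega(\sqrt n\,Q)$ gradient evaluations, which means $\Omega(\sqrt n\,Q/(sK))$ rounds. *For exact gradients, our bound is larger by a factor of at least order $Kn^{1/6}$.*

The exponent $2/3$ is familiar from non-convex SVRG (Allen-Zhu and Hazan, 2016; Reddi et al., 2016). There it is a limitation of the method, and SPIDER attains $\sqrt n$ (Fang et al., 2018). Jiang et al. (2026) extend the latter rate to delayed feedback, using replies that contain gradient differences. *In our model, no server can improve on $2/3$.*

We borrow several ideas. Chains of hidden directions and random rotations come from Woodworth and Srebro (2016) and Carmon et al. (2020). The closest construction is that of Peng et al. (2026), who hide each direction under dense, component-specific noise and use a separate block for each link. Our masks instead build up over many links, so the value of a reply depends on when its client was last polled. The upper bound uses the recursive differences and normalized steps of Nguyen et al. (2017) and Fang et al. (2018), and nested scales as in Zhou et al. (2018).

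## 2 THE MODEL AND THE ALGORITHM

### 2.1 System Overview

**Optimization Setting.** There are $n\ge2$ clients with losses $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1n\sum_i f_i$. Client $i$ can compute unbiased stochastic gradients $\tilde g_i$, using a fresh sample each time. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. The dimension is unrestricted.

**System Model.** A *job* is a pair $(X,\eta)$ with $X\in\mathbb R^d$ and $0\le\eta\le2/L$. Client $i$ executes it by local SGD:

$$\tilde h_0=0,\qquad \tilde h_{q+1}=\tilde h_q+\tilde g_i(X-\eta\tilde h_q).$$

The result is $\tilde h_{\mathcal H}$, where $\mathcal H\le K$ is the number of completed steps. Every client may be given an initial job. Each round then proceeds as follows.

1. A uniformly random set of $s$ clients is polled, independently of the past.
2. Each polled client returns the result of its previous job.
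3. The server gives each polled client a new job.

A *protocol* is any randomized rule that chooses the jobs, and the output after $T$ rounds, from everything the server has seen. Messages are exact and server memory is unlimited.

Such a server can simulate the averaging, reweighting and message quantization of QuAFL, as well as FAVANO. For $K=1$, it can simulate any method whose clients evaluate one gradient between polls, because after each reply it knows everything that the client has observed.

### 2.2 Algorithm Description

The algorithm assumes $\mathcal H=K$ and uses only $\eta=0$. A job at $x$ therefore gives the mean of $K$ stochastic gradients at $x$. Rounds for which no job is specified hand out dummy jobs. Let $C_0$ be a large absolute constant, and set

$$\tau=\lceil C_0M/s\rceil,\qquad \mu=\frac{s\tau}{n},\qquad \rho=\frac{\epsilon}{512L},\qquad I=\Big\lceil\frac{4\Delta}{\rho\epsilon}\Big\rceil .$$

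Let $\Lambda=16^{\ell_0}$ be the largest power of $16$ not exceeding $\max\{16,\min\{\sqrt b,1/\mu\}\}$.

**Tasks.** A *batch* is a fixed set of rounds. Its *load* is $s/n$ times its size. A *task* for $(x,x')$ uses three successive batches of equal load. The first assigns jobs at $x$, the second assigns jobs at $x'$, and the third only collects. For each client polled in all three, the server subtracts its mean gradient at $x$ from its mean gradient at $x'$. The task returns the average of these differences. Empty averages are zero throughout.

**Initialization.** Use two batches, each as short as possible with load at least $\ln(16nQ)+C_0b/n$. The first assigns jobs at $x_0=0$. If either batch misses a client, output $0$. Otherwise, let $\hat G_0$ be the average of the $n$ clients' mean gradients.

**Steps.** The algorithm runs steps $k=1,\dots,\Lambda+I$. Each consists of six *slots* of $\tau$ rounds and ends with

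$$x_k=x_{k-1}-\rho\,g_k/\|g_k\|,$$

where $x_k=x_{k-1}$ if $g_k=0$. We set $g_k=0$ for $k\le\Lambda$. The output is $x_{k-1}$ for a uniformly random $k\in(\Lambda,\Lambda+I]$.

**Coarse Estimates.** Slots 1–3 of step $k$ belong to *scale* $\ell\ge1$, where $2^{\ell-1}$ is the largest power of two dividing $k$. For each multiple $a\ge0$ of $16^\ell$, the steps in $(a+16^\ell,\,a+2\cdot16^\ell]$ contain $3\cdot8^\ell$ slots of scale $\ell$. These slots run a task of load $8^\ell\mu$ for $(x_a,x_{a+16^\ell})$.

Put $k_\ell=16^\ell\max\{0,\lfloor k/16^\ell\rfloor-1\}$. The interval $(k_{\ell+1},k_\ell]$ splits into at most $32$ intervals of scale $\ell$, whose tasks finish by step $k$. Let $\hat G_k$ be $\hat G_0$ plus the results of these tasks for all $\ell\ge\ell_0$. It estimates $\nabla f(x_{k_{\ell_0}})$. If $\Lambda=16$, set $g_k=\hat G_k$ for $k>\Lambda$.

**Pooled Corrections.** If $\Lambda>16$, the coarse estimate is too old and is corrected as follows. For $e\ge1$, let $\bar x=x_{(e-1)\Lambda}$. Slot 4 of every step in $((e-1)\Lambda,e\Lambda]$ assigns jobs at $\bar x$. The clients polled in these slots form the *pool* $\mathcal P$.

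For $k\in(e\Lambda,(e+1)\Lambda]$, slot 5 assigns jobs at $x_{k-1}$. Let $R_k$ be the set of clients polled in both slots 5 and 6 of step $k$. Set

$$Z_k=(\mathcal P\cap R_k)\setminus\bigcup_{e\Lambda<k'<k}R_{k'},\qquad g_k=\hat G_{e\Lambda}+\frac1{|Z_k|}\sum_{i\in Z_k}\big(\bar g_i(x_{k-1})-\bar g_i(\bar x)\big).$$

Here $\bar g_i$ is the mean gradient from client $i$'s first job in the corresponding slots.

## 3 COMPLEXITY ANALYSIS

### 3.1 Analytical Assumptions

1. **Initial gap:** $f(0)-\inf f\le\Delta$.
2. **Smoothness:** every $\nabla f_i$ is $L$-Lipschitz.
3. **Variance:** $\mathbb E\|\tilde g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.
4. **Dissimilarity:** $\frac1n\sum_i\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2$ for all $x$.

These are the assumptions on the losses used for QuAFL. In the lower bound, the step counts $\mathcal H\le K$ may follow any distribution. They may depend on the client and on the polls, but not on the instance or the gradient samples. The letters $c$ and $C$ denote positive absolute constants.

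### 3.2 Main Results

**Theorem 3.1 (Lower bound).** *Let $Q\ge Cn^{1/3}$ and $T\le cQ(1+M/s)$. There is a distribution over instances satisfying Assumptions 1–3 on which every $T$-round protocol has*

$$\Pr\big[\|\nabla f(\hat x)\|\ge3\epsilon\big]\ge\tfrac12 .$$

*The instances satisfy Assumption 4 with $B=11$ and $G^2=O\big(L\Delta\min\{\sqrt b,n^{1/4}\}\log^2n\big)$. If $M$ is replaced by $n^{2/3}/\log^{1/3}n+\sqrt{nb}+b$, the statement holds with $G^2=O(L\Delta)$.*

**Theorem 3.2 (Upper bound).** *Suppose that Assumptions 1–3 hold, $Q\ge1$ and $\mathcal H=K$. The algorithm of Section 2.2 achieves $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ within*

$$O\Big(Q\,(1+M/s)+\frac ns\log(nQ)\Big)$$

*rounds.*

The last term is $O(Qn^{2/3}/s)$ when $Q\ge Cn^{1/3}\log n$, which gives the following.

**Corollary 3.3.** *Under Assumptions 1–3, with $\mathcal H=K$ and $Q\ge Cn^{1/3}\log n$, the optimal number of rounds is $\Theta(Q(1+M/s))$.*

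**Discussion.** There are three regimes.

| Noise level | Optimal number of rounds |
|---|---|
| $b\le\sqrt n$ | $Q\,(1+n^{2/3}b^{1/6}/s)$ |
| $\sqrt n\le b\le n$ | $Q\,(1+\sqrt{nb}/s)$ |
| $b\ge n$ | $Q\,b/s$ |

The number of local steps enters only through $\sigma^2/K$. In the worst case, local steps therefore do nothing beyond averaging noise. For exact gradients, the optimal rate is $\epsilon^2\asymp L\Delta(1+n^{2/3}/s)/T$. This is how far the $n^3/T$ term of QuAFL can be reduced.

Now fix $L,\Delta,K$ and $\sigma>0$. The rate $\epsilon^2\asymp1/\sqrt{sT}$ corresponds to the last row of the table, which begins at $T\asymp n^2/s$. This is the optimal threshold for linear speedup.

**Relaxing the Model.** The exponent $2/3$ depends on both non-blocking replies and local SGD clients.

**Proposition 3.4.** *In the setting of Theorem 3.2, let $\sigma=0$. Suppose that results are returned in the round of assignment, or that a job may return $\nabla f_i(x')-\nabla f_i(x)$ for two given points. Then $O\big(Q(1+\sqrt n/s)\log^2(2Q)+\frac ns\log(nQ)\big)$ rounds suffice.*

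For $Q=n$ and $s=1$, either change lowers the cost from $\Theta(n^{5/3})$ to $O(n^{3/2}\log^2n)$.

### 3.3 Overview of the Analysis

Each hard loss is a minimum over a monotone vector $z$, which records progress along the chain. Monotonicity forces any gradient containing link $j$ to carry masks on the preceding links as well. Local SGD forms nonnegative combinations of these gradient components, so it cannot cancel the masks. Link $j+1$ appears only at points with a large $j$-th coordinate and small mask coordinates (Lemma A.2).

A random rotation essentially confines the server to the span of its replies (Lemma A.3). We give each reply a weight, which is small if its client has not been polled recently. A linear certificate shows that the server cannot advance until the total weight of new replies exceeds one (Lemma A.4). This typically takes $\Omega(M)$ polls (Lemma A.5).

The growth of the masks is delicate. If they grow too fast, the losses cannot both be smooth and keep a large gradient along the chain. If they grow too slowly, the bound loses logarithms or powers of $b$. The choice (1) below meets both requirements.

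For the upper bound, a task of scale $\ell$ covers a distance proportional to $16^\ell$, while its number of triple polls grows like $512^\ell$. Its sampling variance therefore decays like $256^\ell/512^\ell$, and the errors sum without a logarithm.

## 4 CONCLUSION AND LIMITATIONS

We have determined the optimal round complexity of non-blocking polling with local SGD clients. The lower bound uses high dimension and dissimilarity $G^2\gtrsim L\Delta$, and we do not determine the complexity for much smaller $G$. It applies to quantized messages and unequal client speeds. The matching algorithm, however, uses exact messages, assumes that every job completes, and controls the expected gradient norm rather than its square.

## References

- Allen-Zhu, Z. and Hazan, E. (2016). Variance reduction for faster non-convex optimization. *ICML*.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N. and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199.
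- Carmon, Y., Duchi, J., Hinder, O. and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184.
- Fang, C., Li, C. J., Lin, Z. and Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Jiang, W., Yu, D. and Li, Z. (2026). Variance reduction with delayed feedback for non-convex optimization. arXiv:2610.28510.
- Leconte, L., Nguyen, V. M. and Moulines, E. (2023). FAVANO: Federated averaging with asynchronous nodes. arXiv:2305.16099.
- Nguyen, L., Liu, J., Scheinberg, K. and Takáč, M. (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Peng, Y., Tang, Z. and Jia, W. (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Reddi, S., Hefny, A., Sra, S., Póczos, B. and Smola, A. (2016). Stochastic variance reduction for nonconvex optimization. *ICML*.
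- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Zakerinia, H., Talaei, S., Nadiradze, G. and Alistarh, D. (2024). Communication-efficient federated learning with data and client heterogeneity. *AISTATS*. arXiv:2206.10032.
- Zhou, D., Xu, P. and Gu, Q. (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

## A The Complete Analysis

### A.1 The Hard Instance

We work in normalized units and rescale in Section A.4. Fix a chain length $N$ and a noise level $\nu\ge0$. Let $A=\lceil n^{1/3}\rceil$ and $\kappa=\min\{\sqrt b,n^{1/4}\}$. Define

$$\phi_0=1,\qquad \phi_e=\frac{\sqrt\kappa}{\kappa+e}\quad(1\le e<A),\qquad \phi_e=0\quad(e\ge A).\tag{1}$$

Put $W_a=\sum_{e<a}\phi_e$, $W=W_A$ and $V_a=\sum_{e=1}^aW_e^2$. Until Section A.4, the only properties of these coefficients that we use are $\phi_0=1$, $\phi_e\ge0$ and $\sum_e\phi_e^2\le2$.

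Group the clients into pairs, and give the two members of each pair the coefficients $\varsigma_i=\pm\frac14$. If $n$ is odd, the remaining client has zero loss and zero noise, and we ignore its jobs. Write

$$x=(y,\ y',\ v_1,\dots,v_{\lfloor n/2\rfloor},\ u,\ x^\perp),\qquad y,y',v_k\in\mathbb R^N .$$

The block $v_k$ holds the mask of pair $k$, and $[\zeta]_k$ denotes $\zeta\in\mathbb R^N$ placed in that block. The block $u$ holds gradient noise and has dimension $8K^2(n+sT)^2$. Let $\Pi$ be the projection that sets $x^\perp$ to zero. The *reach* of a vector is the largest $l$ for which $y_l$, $y'_l$ or some $v_{k,l}$ is nonzero, or $0$ if there is none.

With $z_0=1$ and $z_l=0$ for $l>N$, define the compact convex set

$$\mathcal C=\Big\{p=(z,\zeta):\ 1\ge z_1\ge\dots\ge z_N\ge0,\quad \sum_{e\ge0}\phi_ez_{l+e}\le\zeta_l\le W\ \ (1\le l\le N)\Big\}.$$

We place $p$ in the blocks $(y,y')$. On $\mathcal C$ we have $\|p\|\le2W\sqrt N$, and monotonicity gives

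$$\zeta_{j-e}\ge W_{e+1}\,z_j\qquad(0\le e<j).\tag{2}$$

Fix three smooth functions:

- $\beta$ maps $[0,1]$ into $[0,1]$, vanishes on $[\frac13,\infty)$, and has $\beta(0)=0$ and $\beta'(0)=1$.
- $\psi$ is nondecreasing, equals $0$ up to $\frac13$, and equals $1$ from $\frac23$ on.
- $\Gamma$ is nonincreasing, equals $1$ up to $120^{-2}$, and equals $0$ from $60^{-2}$ on.

Let $\Psi(z)=\sum_{l=1}^N\psi(z_{l-1})\beta(z_l)$. A summand vanishes with all its derivatives unless $z_{l-1}>\frac13>z_l$, which holds for at most one $l$. Hence, on $\mathcal C$, we have $0\le\Psi\le1$, and the gradient and Hessian of $\Psi$ are bounded by absolute constants.

For a small absolute constant $\delta$, let $\lambda=\delta/(100NW)$. Writing $r=\|x-p\|$, define

$$\Phi(x,p)=\frac{r^2}2+\lambda\sqrt{1+r^2}\sum_l(z_l+\zeta_l)+\delta\sum_l\big(\beta(z_l)-z_l\big)-\delta\,\Gamma(r^2)\Psi(z).$$

For client $i$ in pair $k$, set

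$$\Phi_i(x,p)=\Phi(x,p)-\varsigma_i\langle\zeta,v_k\rangle,\qquad f_i(x)=\min_{p\in\mathcal C}\Phi_i(x,p),\qquad \tilde g_i(x)=\nabla f_i(x)+\nu\mathbf e,$$

where $\mathbf e$ is a uniformly random signed basis vector of the block $u$.

We have $\nabla_x\Phi=\omega\cdot(x-p)$ with the scalar

$$\omega=1+\frac{\lambda\sum_l(z_l+\zeta_l)}{\sqrt{1+r^2}}-2\delta\,\Gamma'(r^2)\Psi(z)\ \ge\ 1.$$

Both $\sqrt{1+r^2}$ and $\Gamma(r^2)$ have gradients and Hessians bounded by absolute constants, and $\sum_l(z_l+\zeta_l)\le2NW$. So the joint Hessian of $\Phi-r^2/2$ has norm $O(\delta)$ on $\mathbb R^d\times\mathcal C$. Fix $\delta\le\frac1{60}$ so that this norm is at most $0.1$, $\omega\le2$, and $\delta\max_{[0,1]}|\beta''|\le1$.

**Lemma A.1.** *The instance has the following properties.*

1. *Each $f_i$ is $4$-smooth. The minimizer $p_i(x)=(z,\zeta)$ is unique, and $\nabla f_i(x)=\omega\cdot(x-p_i(x))-\varsigma_i[\zeta]_k$.*
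2. *$f(0)-\inf f\le\delta N$.*
3. *$\|\nabla f_i(x)\|^2\le W^2N/8+113\|\nabla f(x)\|^2$.*
4. *If $\|\nabla f(x)\|<\delta/12$, then $y_N\ge\frac12$ and $\|x\|\le3W\sqrt N$.*

*Proof.* We have $\nabla^2_{pp}\Phi_i\succeq0.9$, $\|\nabla^2_{xx}\Phi_i\|\le1.1$ and $\|\nabla^2_{xp}\Phi_i\|\le1.35$. Thus $p_i$ is unique and $1.5$-Lipschitz. Danskin's theorem gives the gradient formula, and $\nabla f_i$ has Lipschitz constant at most $1.1+1.35\cdot1.5\le4$. This proves (1).

For the other claims, let $p^*=(z,\zeta)$ minimize $\Phi(x,\cdot)$ over $\mathcal C$, and let $r=\|x-p^*\|$, so that $\|v_k\|\le r$. The difference $\Phi_i-\Phi$ is linear in $p$, with slope at most $r/4$. Strong convexity gives

$$\|p_i(x)-p^*\|\le\frac r{3.6},\qquad f_i(x)\ge\Phi(x,p^*)-\varsigma_i\langle\zeta,v_k\rangle-\frac{r^2}{28}.$$

The inner products cancel within each pair, and $\Phi\ge r^2/2-\delta N$. So $f\ge-\delta N$. Also $f_i(0)\le\Phi_i(0,0)=0$, which proves (2).

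Next, $\nabla f_i(x)$ is within $1.35r/3.6\le r/2$ of $\nabla_x\Phi(x,p^*)-\varsigma_i[\zeta]_k$. The masks again cancel, and at least two thirds of the clients are paired. Therefore

$$\|\nabla f(x)\|\ge r/3,\qquad \|\nabla f_i(x)\|\le\tfrac52r+\tfrac14W\sqrt N .$$

This proves (3).

In (4) we have $r<\delta/4$, so $\Gamma=1$ near $r^2$. Suppose that $z_N<\frac23$, and let $l$ be the first index with $z_l<\frac23$. Increase $z_l$ at unit rate. For each $l'\le l$ with $\zeta_{l'}<W$, increase $\zeta_{l'}$ at rate $\phi_{l-l'}$. This direction is feasible, has norm at most $\sqrt3$, and has coordinate sum at most $2W$. Since $\psi(z_{l-1})=1$, the two terms containing $\beta'(z_l)$ cancel. The directional derivative of $\Phi$ is at most

$$2\sqrt3\,r+4\lambda W-\delta-\delta\,\psi'(z_l)\beta(z_{l+1})\le(0.87+0.04-1)\,\delta<0 .$$

This contradicts optimality. Hence $y_N\ge\frac23-r\ge\frac12$ and $\|x\|\le\|p^*\|+r\le3W\sqrt N$. ∎

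**Lemma A.2.** *Let $j\ge1$, let client $i$ belong to pair $k$, and let $r=\|x-p_i(x)\|$. Suppose that*

$$|y_l|,\ |y'_l|,\ |v_{k,l}|\le\tfrac\lambda3\sqrt{1+r^2}\qquad\text{for all }l>j .$$

*If $p_i(x)$ has reach greater than $j$, then $r<\frac1{60}$ and $y_j>\frac{19}{60}$.*

*Proof.* Let $J>j$ be the reach of $p_i(x)=(z,\zeta)$. Since $\zeta\ge z$, we have $\zeta_J>0$. The hypothesis gives

$$\partial_{\zeta_J}\Phi_i=\omega(\zeta_J-y'_J)+\lambda\sqrt{1+r^2}-\varsigma_iv_{k,J}>0 .$$

So $\zeta_J$ equals its lower bound, which is $z_J$. Thus $z_J>0=z_{J+1}$, and decreasing $z_J$ is feasible. Optimality and $\beta(0)=0$ give

$$0\ge\partial_{z_J}\Phi_i=\Big[\omega(z_J-y_J)+\lambda\sqrt{1+r^2}+\delta\big(\beta'(z_J)-1\big)\Big]-\delta\,\Gamma(r^2)\psi(z_{J-1})\beta'(z_J).$$

The bracket is positive, because $\delta|\beta'(z_J)-1|\le z_J$. Hence $\Gamma(r^2)\psi(z_{J-1})\ne0$. It follows that $r<\frac1{60}$ and $y_{J-1}>\frac13-r>\frac{19}{60}$. The hypothesis then forces $J-1=j$. ∎

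### A.2 Reduction to Linear Spans

In normalized units $L=4$, so $\eta\le\frac12$. Let $X_q=X-\eta\tilde h_q$ be the local iterates of a job. By Lemma A.1, its $q$-th stochastic gradient is $\omega_qX_q-\chi^{(q)}$, where

$$\chi^{(q)}=\omega_qp_q+\varsigma_i[\zeta_q]_k-\nu\mathbf e_q,\qquad p_q=(z_q,\zeta_q)=p_i(X_q).$$

Thus $\tilde h_{q+1}=(1-\eta\omega_q)\tilde h_q+\omega_qX-\chi^{(q)}$. Since $0\le1-\eta\omega_q\le1$, induction gives a scalar $\theta_q$ and coefficients $\alpha_{q'}\in[0,1]$, depending on $q$, such that

$$\tilde h_q=\theta_qX-\chi_q,\qquad \chi_q=\sum_{q'<q}\alpha_{q'}\chi^{(q')}.\tag{3}$$

We call $\chi_q$ the job's current *signature*. Let $C_*\ge3W\sqrt N$ be an upper bound on $\|p_q\|+\|\chi_q\|$ that depends only on $N,W,K,\nu$. Put $\gamma=\lambda/(3+3C_*)$.

The protocol is run on the instance rotated by a uniformly random orthogonal matrix $O$. We describe all points in the unrotated coordinates.

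**Lemma A.3.** *For large enough $d$, independent of the protocol, the following hold together with probability at least $\frac34$.*

1. *No noise coordinate is drawn twice.*
2. *Every starting point $X$, and the output, satisfies $\operatorname{dist}(\Pi X,\operatorname{span}\mathcal D)\le\gamma\|X\|$. Here $\mathcal D$ is the set of final signatures of the jobs returned before the point is chosen.*

*Proof.* There are at most $K(n+sT)$ noise draws, so the first claim fails with probability at most $\frac18$.

The run can be simulated with at most $n_0=2(n+sT)+1$ adaptive queries to $O$ and $O^\top$. When the server chooses a point $X^{\rm real}$, query $X=O^\top X^{\rm real}$ and execute the job in unrotated coordinates. When the job is returned with signature $\chi$, query $O\chi$ and reply $\theta X^{\rm real}-O\chi$, as in (3).

At any time, $O$ is known on the span $\mathcal V$ of the returned signatures and the points $X$ found so far. By invariance of Haar measure, its restriction to $\mathcal V^\perp$ is conditionally a uniformly random isometry onto $(O\mathcal V)^\perp$. Hence each query to $O^\top$ that enlarges $\mathcal V$ does so by a uniformly random unit vector $o_a\in\mathcal V^\perp$. These vectors are orthonormal, and

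$$\mathbb E\sum_a\|\Pi o_a\|^2\le\frac{n_0\operatorname{rank}\Pi}{d-n_0}.$$

For large $d$, the sum is at most $\gamma^2/4$ with probability at least $\frac78$.

On this event, write $X=\chi+o$ with $\chi\in\operatorname{span}\mathcal D$ and $o\in\operatorname{span}\{o_a\}$. Then $\|\Pi o\|\le\frac\gamma2\|o\|$. Since $\Pi\chi=\chi$, we also have $\|X\|\ge\|o-\Pi o\|\ge\frac12\|o\|$. Therefore $\|\Pi X-\chi\|\le\gamma\|X\|$. ∎

The conclusion extends to local iterates. We have $X_q=(1-\eta\theta_q)X+\eta\chi_q$. With $r=\|X_q-p_q\|$, the first summand has norm at most $r+C_*$. Hence

$$\operatorname{dist}\big(\Pi X_q,\ \operatorname{span}(\mathcal D\cup\{\chi_q\})\big)\le\gamma(r+C_*)\le\tfrac\lambda3\sqrt{1+r^2}.\tag{4}$$

### A.3 Bounding the Progress of a Protocol

Fix an integer $\tau\ge1$ and put $m=s\tau$. We divide the rounds into *stages*, using only the polls, which we imagine continuing forever.

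**Levels and weights.** Initial jobs have *level* $1$, and we give an empty initial job to any client without one. Jobs started in the first stage have level $2A+1$. Each later stage raises the level by $2$. Order the jobs by starting round, breaking ties by client index. Consider a non-initial job of level $j$, and let $j'$ be the level of the preceding job of its pair. Its *gap* and *weight* are

$$a=\min\Big\{A,\frac{j-j'}2\Big\},\qquad w(a)=\frac1{\nu^2/K+V_a}\in(0,\infty].$$

**Stages.** The first stage is *regular*. A regular stage lasts $\tau$ rounds and is followed by another regular stage, unless it is *interrupted*. It is interrupted at the first of these rounds, $t$, by which the jobs both started in the stage and returned have total weight above $1$. In that case the stage ends with round $t-1$, round $t$ forms a stage by itself, and a regular stage begins at round $t+1$.

Thus, whenever a job starts, the returned jobs of its own level have total weight at most $1$.

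**Lemma A.4.** *On the event of Lemma A.3, every job of level $j<N$ satisfies the following.*

*(a) All its minimizers $p_q$, and hence its signatures, have reach at most $j+1$.*

*(b) If it is non-initial and has weight at most $1$, they have reach at most $j$.*

*Proof.* We use induction over the jobs and, within a job, over $q$. Returned jobs of lower level have reach at most $j-1$ by (a). Returned jobs of level $j$ have weight at most $1$, so they have reach at most $j$ by (b).

Consider any signature $\chi$ from pair $k$. By (3), $0\le y_l(\chi)\le2\sum_{q'}\alpha_{q'}z_{q',l}$. Its mask terms all have the same sign, and its noise coordinates are distinct. So (2) and Cauchy–Schwarz give

$$|v_{k,l-e}(\chi)|\ge\frac{W_{e+1}}8\,y_l(\chi)\quad(0\le e<l),\qquad \|u(\chi)\|\ge\frac\nu{2\sqrt K}\,y_l(\chi).\tag{5}$$

Let $\bar X$ be the closest point to $\Pi X_q$ in the span in (4).

*Proof of (a).* By induction, $\bar X$ has reach at most $j+1$. By (4), Lemma A.2 applies to $X_q$ with index $j+1$. If (a) fails, then $r<\frac1{60}$ and $y_{j+1}(X_q)>\frac{19}{60}$, and the error in (4) is at most $\lambda$.

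Among the spanning vectors, only $\chi_q$ can have reach $j+1$. So (5) gives $|y_{j+1}(\bar X)|\le8|v_{k,j+1}(\bar X)|$. The blocks $(v,u)$ of $X_q$ have joint norm at most $r$. Hence $y_{j+1}(X_q)\le8r+9\lambda<\frac{19}{60}$, a contradiction.

*Proof of (b).* Now $\bar X$ has reach at most $j$. If (b) fails, Lemma A.2 gives $r<\frac1{60}$ and $y_j(X_q)>\frac{19}{60}$. We construct a vector $\xi$, supported on the blocks $(v,u)$, such that

$$\|\xi\|\le16,\qquad \langle\xi,\chi\rangle=y_j(\chi)\quad\text{for all }\chi\in\mathcal D\cup\{\chi_q\}.\tag{6}$$

Then $y_j(\bar X)=\langle\xi,\bar X\rangle$, so $y_j(X_q)\le16r+17\lambda<\frac{19}{60}$, which is again a contradiction.

Call the current job and the returned jobs of level $j$ *active*. Their total weight is at most $2$. For each active job, define the *private part* $\chi^\circ$ of its signature as follows.

- If it is the only active job of its pair $k$, and has gap $a$, keep its noise coordinates and the coordinates $v_{k,l}$ with $j-a<l\le j$. Set $w^\circ=w(a)$.
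- Otherwise, keep only its noise coordinates. Set $w^\circ=w(0)$.

In the first case, if $a\ge1$, the pair's other returned jobs have level at most $j-2a$. Their reach is then at most $j-2a+1\le j-a$. So in both cases, every other signature in $\mathcal D\cup\{\chi_q\}$ vanishes on the support of $\chi^\circ$. By (5),

$$\|\chi^\circ\|^2\ge\frac{y_j(\chi)^2}{64\,w^\circ}.$$

At most one active job in a pair has positive gap. Passing to $w^\circ$ therefore at most doubles the total weight of each pair, and $\sum w^\circ\le4$. Define

$$\xi=\sum_{\chi\text{ active},\ y_j(\chi)>0}\frac{y_j(\chi)}{\|\chi^\circ\|^2}\,\chi^\circ .$$

The summands have disjoint supports, so $\|\xi\|^2\le64\cdot4$. The identity in (6) holds for active signatures by construction. For the others, both sides are zero. ∎

**Lemma A.5.** *Let $\bar w=\min\{1,w\}$. Conditionally on earlier polls, the probability that a regular stage is interrupted is at most each of*

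$$\frac{2m^3}{n^2}\sum_{a=0}^{A-1}\bar w(a)+\frac{m^2}n\,\bar w(A)\qquad\text{and}\qquad\min\Big\{m,\frac{m^2}n\Big\}\,\bar w(0).$$

*It is zero if $\tau=1$.*

*Proof.* The start of a regular stage is determined by earlier polls, so the next $\tau$ polls are fresh. Imagine that the stage runs for all $\tau$ rounds. By Markov's inequality, it suffices to bound the expected sum of $\bar w$ over the jobs started and returned in these rounds.

There are no such jobs if $\tau=1$. In general there are at most $m$, and their expected number is at most $n\tau^2(s/n)^2=m^2/n$. Since $\bar w$ is nonincreasing, the second bound follows.

A returned job of gap $0$ requires two polls of its client and a preceding poll of its pair. There are at most $2n\tau^3$ such configurations, each of probability at most $(s/n)^3$. These jobs contribute at most $2m^3\bar w(0)/n^2$.

A job of positive gap is the first of its pair in the stage, so its gap is determined by the past. For $1\le a<A$, at most $2m$ clients can have such a job of gap $a$, because each stage starts at most $m$ jobs. At most $n$ clients can have one of gap $A$. The job is returned only if its client is polled twice, which has probability at most $(m/n)^2$. Summing gives the first bound. ∎

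### A.4 Proof of Theorem 3.1

**Scaling.** Put

$$\epsilon'=\frac{36\epsilon}\delta,\qquad N=\Big\lfloor\frac{L\Delta}{4\delta\epsilon'^2}\Big\rfloor=\Theta(Q),\qquad \nu=\frac\sigma{\epsilon'} .$$

Use the losses $\frac{4\epsilon'^2}Lf_i\big(\frac L{4\epsilon'}O^\top x\big)$, with the noise rotated and multiplied by $\epsilon'$. A step size $\eta\le2/L$ becomes $\eta L/4\le\frac12$ in normalized units. By Lemma A.1, Assumptions 1–4 hold with $B=11$ and $G^2=O(W^2L\Delta)$. By (1), $W^2=O(\kappa\log^2n)$. The hypothesis on $Q$ ensures $N\ge8A$. Finally,

$$\bar w(a)\le\frac2{1+\nu^2/K+V_a}\le\frac C{b+V_a}.$$

**Stage length.** We claim that if $m\le c_1M$, for a small absolute constant $c_1$, then a regular stage is interrupted with probability at most $\frac1{16}$.

If $b>\sqrt n$, then $M\le3\max\{\sqrt{nb},b\}$, and the second bound of Lemma A.5 proves the claim.

If $b\le\sqrt n$, then $b=\kappa^2$ and $M\le3(n^2\kappa)^{1/3}$. For $a\le A$, the choice (1) gives

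$$W_a\ge\sqrt\kappa\,\ln\Big(1+\frac a\kappa\Big),\qquad V_a\ge\frac{a\kappa}2\ln^2\Big(1+\frac a{2\kappa}\Big).$$

In $\sum_{a<A}(b+V_a)^{-1}$, the terms with $a\le\kappa$ contribute $O(1/\kappa)$. For $i\ge0$, those with $2^i\kappa<a\le2^{i+1}\kappa$ contribute $O(1/(\kappa(i+1)^2))$. So the sum is $O(1/\kappa)$. Since $A\ge\kappa$, we also have $V_A=\Omega(n^{1/3}\kappa)$. The first bound of Lemma A.5 is therefore

$$O\Big(\frac{m^3}{n^2\kappa}+\frac{m^2}{n^{4/3}\kappa}\Big)=O(c_1^2),$$

which proves the claim.

**Conclusion.** Take $\tau=\max\{1,\lfloor c_1M/s\rfloor\}$ and $N'=\lfloor N/8\rfloor$. By Markov's inequality, with probability at least $\frac78$, at least half of the first $N'$ regular stages are uninterrupted. For small enough $c$, these contain at least $N'\tau/2\ge T$ rounds. The run then meets at most $2N'$ stages, so every job has level at most $2A+4N'-1$.

With probability at least $\frac58$, the event of Lemma A.3 holds as well. By Lemma A.4, all signatures then have reach at most $2A+4N'<N$. The normalized output therefore satisfies $|y_N|\le\gamma\|\hat x\|$. Since $3\gamma W\sqrt N<\frac12$, the conclusion of Lemma A.1(4) cannot hold. The normalized gradient thus has norm at least $\delta/12$, which rescales to $3\epsilon$.

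For the last statement of the theorem, take $\phi_e=0$ for all $e\ge1$. Then $W=1$ and $V_a=a$. The first bound of Lemma A.5 becomes $O(m^3n^{-2}\log n+m^2n^{-4/3})$, which is small for $m\le c_1n^{2/3}/\log^{1/3}n$. The second bound and the rest of the proof are unchanged. ∎

### A.5 Properties of the Estimators

We return to the notation of Section 2.2. Write $\sigma_K^2=\sigma^2/K\le b\epsilon^2$.

Call a random set $S\subseteq[n]$ *balanced with density $\pi$* if its law is permutation invariant, $\Pr[i\in S]=\pi$, and $\Pr[i,i'\in S]\le\pi^2$ for $i\ne i'$. A single poll is balanced. Complements and independent intersections preserve the property, so independent unions do too. In particular, the clients polled in a batch of load $u$ form a balanced set with density in $[1-e^{-u},u]$. For a balanced set, $\operatorname{Var}|S|\le n\pi(1-\pi)$, and Chebyshev's inequality gives

$$\Pr\Big[|S|<\frac{n\pi}2\Big]\le\frac{4(1-\pi)}{n\pi},\qquad \mathbb E\frac1{\max\{1,|S|\}}\le\frac6{n\pi}.\tag{7}$$

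**Lemma A.6.** *Suppose that $x,x'$ are determined before a task of load $u$ begins, and that $\|x-x'\|\le D$. The task estimates $\nabla f(x')-\nabla f(x)$ with mean squared error at most*

$$C\Big(\frac{L^2D^2+\sigma_K^2}{nu^3}+\frac{\sigma_K^2}{nu}\Big).$$

*Proof.* The set $S$ of clients polled in all three batches is balanced, independent of $(x,x')$, and has density $\pi\ge(1-e^{-u})^3$. Hence $(1-\pi)/\pi\le C/u^3$ for all $u>0$.

Given its size, $S$ is uniform. The mean squared sampling error is then at most $L^2D^2$. For $|S|\ge1$, it is also at most $\frac{2(n-|S|)}{n|S|}L^2D^2$. Splitting at $|S|=n\pi/2$ and using (7) bounds its expectation by $8L^2D^2(1-\pi)/(n\pi)$.

Let $N_i$ and $N_i'$ count the polls of client $i$ in the first two batches. Given the polls, and for nonempty $S$, the gradient noise is centered with variance at most

$$\frac{\sigma_K^2}{|S|^2}\sum_{i\in S}\Big(\frac1{N_i}+\frac1{N_i'}\Big)\le\frac{2\sigma_K^2}{|S|}.$$

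For $u\le1$, (7) bounds its expectation by $C\sigma_K^2/(nu^3)$. For $u>1$, the same bound covers the event $|S|<n\pi/2$. On the complementary event we use $\pi\ge\frac18$ and the binomial estimate

$$\mathbb E\big[\mathbf 1\{N_i\ge1\}/N_i\big]\le2\,\mathbb E\big[1/(N_i+1)\big]\le2/u.\tag{8}$$

This event contributes at most $C\sigma_K^2/(nu)$. ∎

Initialization fails with probability at most $2n/(16nQ)=1/(8Q)$. From now on we condition on its success, which does not affect later polls or samples. By (8), $\hat G_0$ has mean squared error $O(\epsilon^2/C_0)$.

**Lemma A.7.** *If $C_0$ is large enough, then $\mathbb E\|g_k-\nabla f(x_{k-1})\|\le\epsilon/8$ for every $k>\Lambda$.*

*Proof.* Since $n\mu\ge C_0M$, we have $n\mu^3\ge C_0\sqrt b$, $n\mu^2\ge C_0b$ and $n\mu\ge C_0b$. Also $\Lambda\ge\frac1{16}\min\{\sqrt b,1/\mu\}$. Hence

$$\frac b{\Lambda n\mu^3}\le\frac{16}{C_0}.\tag{9}$$

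Apply Lemma A.6 with $D=16^\ell\rho$ and $u=8^\ell\mu$, and use the triangle inequality. The tasks in any coarse estimate contribute expected error at most

$$C\epsilon\sum_{\ell\ge\ell_0}\Big(\frac{256^\ell+b}{512^\ell\,n\mu^3}+\frac b{8^\ell\,n\mu}\Big)^{1/2}\le C\epsilon\Big(\frac1{n\mu^3}+\frac b{\Lambda n\mu^3}+\frac b{n\mu}\Big)^{1/2}=O\Big(\frac\epsilon{\sqrt{C_0}}\Big).$$

If $\Lambda=16$, then $\|x_{k-1}-x_{k_1}\|\le32\rho$. This adds at most $\epsilon/16$ to the error and proves the lemma in this case.

Suppose that $\Lambda>16$, so $\Lambda\le\min\{\sqrt b,1/\mu\}$. The coarse term $\hat G_{e\Lambda}$ estimates $\nabla f(\bar x)$, and $\|x_{k-1}-\bar x\|\le D:=2\Lambda\rho$. The set $Z_k$ is balanced, with density at least

$$\frac{\Lambda\mu}2\cdot\frac{\mu^2}4\cdot(1-\Lambda\mu^2)\ge\frac{\Lambda\mu^3}{16}.$$

Let $U$ be the union of the earlier sets $Z_{k'}$ drawn from this pool. Then $\mathbb E|U|\le n\Lambda\mu^2$.

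Condition on these earlier sets, on the gradient samples used with them, and on the randomness of the initialization, the coarse tasks and the corrections from earlier pools. This determines $x_{k-1}$ and $\bar x$. The sets $Z_{k'}$ of the current pool depend only on the polls in its own slots, and their joint law is permutation invariant. So, given its size, $Z_k$ is conditionally uniform in $[n]\setminus U$. Its gradient samples have not been conditioned on, because $Z_k\cap U=\emptyset$.

If $Z_k$ is nonempty, the correction therefore estimates the mean of $\nabla f_i(x_{k-1})-\nabla f_i(\bar x)$ over $[n]\setminus U$, with variance at most $(L^2D^2+2\sigma_K^2)/|Z_k|$. That mean differs from the mean over $[n]$ by at most $2LD|U|/n$. If $Z_k$ is empty, the error is at most $LD$.

Since $L^2D^2+2\sigma_K^2\le6b\epsilon^2$, the bounds (7) and (9) show that the expected error of the correction is at most

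$$C\epsilon\Big(\frac b{\Lambda n\mu^3}\Big)^{1/2}+4L\rho\,\Lambda^2\mu^2\le O\Big(\frac\epsilon{\sqrt{C_0}}\Big)+\frac\epsilon{128}.$$

Adding the coarse error proves the lemma. ∎

### A.6 Convergence

**Proof of Theorem 3.2.** Smoothness gives, also when $g_k=0$,

$$f(x_k)\le f(x_{k-1})-\rho\|\nabla f(x_{k-1})\|+2\rho\|g_k-\nabla f(x_{k-1})\|+\frac{L\rho^2}2 .$$

Sum over $k\in(\Lambda,\Lambda+I]$, and use $x_\Lambda=0$ and Lemma A.7. Given successful initialization,

$$\mathbb E\|\nabla f(\hat x)\|\le\frac\Delta{\rho I}+\frac\epsilon4+\frac{L\rho}2\le\frac{3\epsilon}4 .$$

On failure, the output satisfies $\|\nabla f(0)\|\le\sqrt{2L\Delta}=\epsilon\sqrt{2Q}$. This contributes at most $\epsilon\sqrt{2Q}/(8Q)\le\epsilon/4$.

Initialization takes $O((n\log(nQ)+b)/s)$ rounds. The steps take $6\tau(I+\Lambda)$ rounds, where $I=O(Q)$ and $\tau\Lambda\le\max\{16\tau,n/s\}$. The stated bound follows. ∎

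**Proof of Proposition 3.4.** Under either relaxation, a task needs only two batches. The proof of Lemma A.6, now with $\pi\ge(1-e^{-u})^2$, bounds its mean squared error by $CL^2D^2/(nu^2)$.

Run the algorithm with $\Lambda=16$. Only the scales $\ell\le J=\lceil\log_{16}(I+16)\rceil$ are needed. Give each of them two slots in every step. A task of scale $\ell$ then has load $16^\ell\mu$, so its mean squared error is $O(\epsilon^2/(n\mu^2))$. Each $g_k$ uses at most $32J$ tasks. Hence $\tau=\lceil C_0J\sqrt n/s\rceil$ gives the conclusion of Lemma A.7. The descent argument is unchanged, and the steps take $2J\tau(I+16)=O(Q(1+\sqrt n/s)\log^2(2Q))$ rounds. ∎
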